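# Exact state estimation without output derivatives: which nonlinear uncertain plants admit an analytic filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact finite-time estimation, for all inputs, by a finite-dimensional real analytic filter followed by an arbitrary static map. For second-order plants with an analytic nonlinearity $\phi(\dot y)$, necessary and sufficient conditions are obtained in three settings. If the model is known, an exact filter exists if and only if $\phi$ is a polynomial of degree at most four or satisfies $\phi''''=\kappa\phi''$ for a constant $\kappa$. Under a biased multiharmonic disturbance with known frequencies, the condition is that $\phi$ be a polynomial of degree at most two. If both the coefficient of $\phi$ and a multiharmonic disturbance are unknown, $\phi$ must be affine. We also classify plants of any order, with full relative degree, whose regressor consists of monomials closed under lowering of derivatives. When these conditions fail, no analytic filter of any dimension recovers the state or any parameter exactly, even locally. When they hold, an observer is constructed.

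**Keywords:** finite-time observer, nonlinear system, disturbance, swapping lemma, Lie algebra

## 1. Introduction

A linear observable plant admits a particularly simple finite-time observer. The input and output pass through a finite bank of filters, and the state is computed from the filter states by solving linear equations. This paper asks which nonlinear plants admit an observer of this kind when the filters may be nonlinear too.

Finite-time convergence can also be obtained with sliding modes [2], unbounded gains [3] or resets [4]. The approach that keeps the dynamics regular reduces the plant to a linear regression. It includes modulating functions [5, 6], parameter estimation-based observers [7], and recent algebraic observers for state-affine systems [8, 9].

Margun, Bui, Bobtsov and Efimov [1] apply this approach to plants under multiharmonic disturbance whose regressor $\alpha(y,t)x$ depends on the unmeasured state. They remove the output derivatives by the swapping lemma and leave nonlinear dependence on the state for future work. More generally, Yi, Fang and Ortega [10] describe the applicability of parameter estimation-based observers beyond state-affine systems as largely open. They prove an existence theorem in which the input is a fixed function of time, on which the reconstruction map depends.

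The closest structural results concern prescribed normal forms. For a second-order plant, the observer form of Krener and Respondek [11] requires $\ddot y$ to be at most quadratic in $\dot y$. Guillaume and Rouchon [12] show that an autonomous plant of order two has an implicit affine form exactly when this dependence is at most cubic. Such results do not exclude observers of other forms or of higher dimension. Lie algebraic obstructions to all finite-dimensional filters are known in stochastic filtering [13]. They concern conditional statistics, whereas here the data determine the state exactly.

We prove conditions that apply to every analytic filter required to work for all inputs. For second-order plants with an analytic nonlinearity $\phi(\dot y)$, they are as follows (Theorem 1).

| Unknown part of the model | An exact analytic filter exists if and only if |
|---|---|
| none | $\phi^{(5)}=0$, or $\phi''''=\kappa\phi''$ for a constant $\kappa$ |
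| biased multiharmonic disturbance with known frequencies | $\phi'''=0$ |
| coefficient of $\phi$ and multiharmonic disturbance | $\phi''=0$ |

Thus the cubic bound of [12] can be exceeded, but no polynomial of degree five is tractable. The last row shows that, in this class, the linearity assumption of [1] is necessary. Theorems 2 and 3 treat any order, with full relative degree. They show in particular that the regressor $\alpha(y)x$ admits no exact analytic filter from order three on if $\alpha\not\equiv0$ is analytic and has a real zero.

Section 2 states the problem. Section 3 constructs the observers. Section 4 proves that the conditions are necessary, and Section 5 gives examples.

## 2. Problem Statement

Consider a plant of order and relative degree $n\ge2$,
$$
y^{(n)}=F(t,x,\rho)+u,\qquad x=(y,\dot y,\dots,y^{(n-1)})^T. \tag{1}
$$
The output $y$ and the piecewise continuous input $u$ are measured, $F$ is known and analytic, and $\rho$ is an unknown constant vector. Functions called analytic are real analytic on the whole space of their arguments. We write $p=d/dt$ and collect the unmeasured variables in $\eta=(x_2,\dots,x_n,\rho)$.

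An *analytic filter* is a system
$$
\dot z=g(t,y,z,u),\qquad z(0)=z_0(y(0)), \tag{2}
$$
of any finite dimension, with $g$ and $z_0$ analytic. An *experiment* on $[0,T]$ is a triple $(x(0),\rho,u)$ for which the solution of (1), (2) exists on $[0,T]$. Inputs carry the supremum norm.

- The filter is **exact** if its solution exists as long as that of the plant and, for every $T>0$, the state $x(T)$ is a function of $(y(T),z(T))$ that is the same for all experiments.
- The filter is **blind** if, for every $T>0$, every nonempty open set of experiments contains a family along which $y(0)$, $y(T)$ and $z(T)$ are constant while $\eta(T)$ fills an open set.

A blind filter determines no component of $\eta(T)$, whatever static map follows it. Restricting the initial states and parameters to an open set does not help. Neither does an excitation condition that is open in this topology.

We consider two classes of plants. The first is
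$$
\ddot y=\theta(t)\phi(\dot y)+a_1(y,t)\dot y+a_0(y,t)+f(t)+u, \tag{3}
$$
where $\phi,a_0,a_1$ are known analytic functions and one of the following assumptions holds.

1. **Case I.** $\theta\equiv1$ and $f\equiv0$.
2. **Case II.** $\theta\equiv1$ and $f=R_0+\sum_{i=1}^qR_i\sin(\omega_it+\varsigma_i)$. The frequencies are known, while $R_0,R_i,\varsigma_i$ are unknown.
3. **Case III.** As in [1], $\theta(t)=He^{\Gamma t}\xi(0)$ with known $H\ne0$ and $\Gamma$, and $f=\sum_{i=1}^qR_i\sin(\omega_it+\varsigma_i)$ with $q\ge1$. All of $\xi(0),R_i,\omega_i,\varsigma_i$ are unknown.

The second class is
$$
y^{(n)}=a^Tx+\theta^T\varphi(x)+f(t)+u. \tag{4}
$$
Here $a$ is known, $\theta$ is an unknown constant vector, $\varphi$ is known and analytic, and $f$ is absent or as in Case III.

The goal is to decide which of these plants have an exact analytic filter.

**Remark 1.** One filter and one static map must serve all inputs. Our negative results make no claim about a single fixed input, such as $u\equiv0$.

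## 3. Synthesis of Exact Observers

### 3.1. Known model

Let $\mathcal P$ be either the space of polynomials of degree at most four, or the solution space of $\psi''''=\kappa\psi''$ for a real $\kappa\neq0$. Consider $\ddot y=F(t,y,\dot y)+u$ with $F(t,y,\cdot)\in\mathcal P$. Introduce
$$
\dot U=u,\quad U(0)=0,\qquad \sigma=\dot y-U .
$$
Both spaces are translation invariant. Hence $\dot\sigma=\psi(\sigma)$, where $\psi=F(t,y,U+\cdot)\in\mathcal P$ has coefficients analytic in $(t,y,U)$.

We seek a vector $e(\sigma)=(1,\sigma,\dots)^T$, a scalar function $\nu_\psi(\sigma)$ and matrices $A_\psi,B_\psi$, the last three linear in $\psi$, such that
$$
\psi e'-\nu_\psi e=(A_\psi+\sigma B_\psi)e. \tag{5}
$$

For $\psi=\sum_{j\le4}\psi_j\sigma^j$, take $e=(1,\sigma,\sigma^3)^T$ and $\nu_\psi=3\psi_4\sigma^3+3\psi_3\sigma^2$. Multiplying out verifies (5) with
$$
A_\psi=\begin{pmatrix}0&0&-3\psi_4\\ \psi_0&\psi_1&-2\psi_3\\0&0&3\psi_1\end{pmatrix},\qquad
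B_\psi=\begin{pmatrix}0&-3\psi_3&0\\0&\psi_2&-2\psi_4\\0&3\psi_0&3\psi_2\end{pmatrix}.
$$

For the second space, let $e$ be its basis $(1,\sigma,\cosh\lambda\sigma,\sinh\lambda\sigma)^T$ or $(1,\sigma,\cos\lambda\sigma,\sin\lambda\sigma)^T$, where $\lambda=\sqrt{|\kappa|}$. Take $\nu_\psi=\psi'$. The Wronskian of any two basis functions lies in $\mathcal P+\sigma\mathcal P$, which gives (5).

By (5), the signal $\zeta=\exp(-\int_0^t\nu_\psi\,d\tau)\,e(\sigma)$ satisfies
$$
\dot\zeta=(A_\psi+\sigma B_\psi)\zeta,\qquad \zeta_1>0,\qquad \zeta_2=\sigma\zeta_1 .
$$
Append a component $\zeta_0$ with $\dot\zeta_0=\zeta_2-\sigma\zeta_1$ and $\zeta_0(0)=0$, so that $\zeta_0\equiv0$. The extended vector obeys
$$
\dot{\bar\zeta}=\big(\mathbf A(t,y,U)+\dot y\,\mathbf B(t,y,U)\big)\bar\zeta. \tag{6}
$$

We remove $\dot y$ by the transformation of Doss and Sussmann [14]. Let $\Psi(t,y,U)$ solve $\partial_y\Psi=\mathbf B\Psi$ with $\Psi|_{y=0}=I$. This matrix is analytic and invertible. Define the filter
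$$
\begin{aligned}
\dot\Phi&=\Psi^{-1}(\mathbf A\Psi-\partial_t\Psi-u\,\partial_U\Psi)\Phi, &\Phi(0)&=I,\\
\dot W&=\Omega^T\Omega, &W(0)&=0,
\end{aligned} \tag{7}
$$
where $\Omega$ is the row of $\Psi\Phi$ with index $0$. Then $\Psi\Phi$ is a fundamental matrix of (6).

At time $T>0$, choose any solution $c$ of the linear equations
$$
W(T)c=0,\qquad (\Psi\Phi c)_1(T)=1. \tag{8}
$$
One exists, because a multiple of the true $\bar\zeta$ provides it. For any such $c$, the solution $\hat\zeta=\Psi\Phi c$ of (6) has $\hat\zeta_0\equiv0$ on $[0,T]$. Differentiating gives $\hat\zeta_2=\sigma\hat\zeta_1$, and therefore
$$
\dot y(T)=U(T)+(\Psi\Phi c)_2(T). \tag{9}
$$

**Proposition 1.** *If $F$ is analytic and $F(t,y,\cdot)\in\mathcal P$ for all $(t,y)$, then $(U,\Phi,W)$ is an exact analytic filter for $\ddot y=F(t,y,\dot y)+u$. No excitation condition is needed.*

### 3.2. Unknown parameters and disturbance

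The following construction is classical in substance [5, 6]. Suppose the plant can be written as
$$
p^n[\beta(y)]=\sum_{k=0}^{n-1}p^k[c_k^T\vartheta]+f(t). \tag{10}
$$
Here $\beta$ and the vectors $c_k(t,y)$ are known and analytic, $\beta'>0$, and $c_0$ may also depend on $u$. The vector $\vartheta$ is constant, and $f$ is absent or as in Case III.

Let $\mathcal I$ denote integration from $0$. Apply $\mathcal I^n\prod_i(1+\omega_i^2\mathcal I^2)$ to (10). This turns $f$ into a polynomial of degree less than $n+2q$, and yields a regression
$$
\beta(y)=m^T(t)\bar\vartheta .
$$
The entries of $m$ are powers of $t$ and signals $\mathcal I^j[\beta(y)]$ with $j\ge1$ or $\mathcal I^j[c_k]$ with $j\ge n-k$. Let the filter consist of these chains of integrators and the Gramian of $(\beta(y),m)$.

Any solution $\hat\vartheta$ of the normal equations at time $T$ satisfies $\beta(y)=m^T\hat\vartheta$ on $[0,T]$. Differentiate this identity $l\le n-1$ times at $T$. The right side involves only filter states and $y,\dots,y^{(l-1)}$. The left side contains $\beta'(y)y^{(l)}$. Thus $x(T)$ is obtained recursively.

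Every analytic term $b(t,y)\dot y$ equals $p[\int_0^yb\,dy]-\int_0^y\partial_tb\,dy$. So the form (10), with $\beta(y)=y$, covers (3) with affine $\phi$. It also covers (4) when each component of $\varphi$ is $y^{(j)}$ or has the form $b(y)$ or $b(y)\dot y$.

In Case II with $\phi(v)=cv^2$ and $c\ne0$, take $\beta=-e^{-cy}/c$. Then
$$
p^2[\beta(y)]=e^{-cy}(a_1\dot y+a_0+f+u).
$$
The frequencies are known, so $e^{-cy}f$ can be included in $c_0^T\vartheta$. An affine part of $\phi$ is absorbed in $a_0$ and $a_1$.

**Proposition 2.** *Every plant of the form (10) has an exact analytic filter. This includes (3) in Case II when $\phi'''=0$ and in Case III when $\phi''=0$.*

## 4. Limits of Estimation of Parameters and State Vector

We first reduce blindness to a rank condition. We then verify the condition by letting some of the unknowns tend to infinity formally, which leads to a Riccati equation.

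### 4.1. A rank condition

Fix an analytic filter. Put $s=(t,y,z)$ and $s_0=(0,y_0,z_0(y_0))$, and define the vector fields
$$
V=\partial_y,\qquad G_u=\partial_t+g(t,y,z,u)\,\partial_z,\qquad G'=\partial_uG_u|_{u=0},
$$
$$
D_u=G_u+x_2V+\sum_{i=2}^{n-1}x_{i+1}\partial_{x_i}+(F+u)\partial_{x_n},\qquad Y=\partial_{x_n}+G'.
$$

Let $\mathcal F$ be the Lie algebra generated by $V$ and all $G_u$. It describes the filter driven by unrelated signals $y$ and $u$. Let $\mathcal L$ be generated by all $D_u$ and $Y=\partial_uD_u|_{u=0}$. It describes the filter connected to the plant. By analyticity in $u$, the value of $\mathcal L$ at any point is already spanned by brackets of the $D_u$ with $u$ in any given interval.

We use Nagano's theorem [15]: through each point passes an immersed analytic submanifold, called the leaf, whose tangent spaces are the values of a given Lie algebra of analytic fields.

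Let $\pi$ delete the $\eta$-components of a field, and put $r=\max_{y_0}\dim\mathcal F(s_0)$.

**Lemma 1.** *If $\dim\pi\mathcal L(s_0,\eta)=r$ for one pair $(y_0,\eta)$, then the filter is blind.*

*Proof.* Let $O$ be the leaf of $\mathcal F$ through $s_0$, and let $P$ be the product of $O$ with the space of $\eta$. All $D_u$ are tangent to $P$, so $\pi\mathcal L(s_0,\eta)\subset\mathcal F(s_0)$. By analyticity, the hypothesis gives equality for an open dense set of pairs $(y_0,\eta)$. In a given open set of experiments, choose one that starts at such a pair and has a piecewise constant input.

We follow Krener's accessibility argument [16], starting from $P_0=\{s_0\}\times\mathcal B$, where $\mathcal B$ is a small ball around $\eta$. Suppose a submanifold $P_k\subset P$ has been obtained from $P_0$ by $k$ short forward flows of fields $D_u$ with $u$ near $u(0)$. Since $TP_0+\mathcal L=TP$, continuity gives $TP_k+\mathcal L=TP$.

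If $\dim P_k<\dim P$, some $D_u$ with $u$ near $u(0)$ is not tangent to $P_k$ at some point. Its forward flow produces $P_{k+1}$, of dimension one higher. After finitely many steps we reach an open subset of $P$.

Intersect this subset with a level set of $t$, and continue with the original input up to time $T$. The result is open in $P\cap\{t=T\}$. Its intersection with a set $\{s=\text{const}\}$ gives the required family. ∎

Lemma 1 needs only one pair $(y_0,\eta)$. We may therefore specialize the unknown parameters freely.

### 4.2. Formal scaling

Below we substitute Laurent series in a formal variable $\epsilon$ for some of the variables. The coefficients of all fields then lie in $\hat{\mathcal A}=(\mathcal A\otimes\mathbb K)((\epsilon))$. Here $\mathcal A$ is the ring of complex-valued analytic germs in the unscaled variables. The field $\mathbb K$ consists of meromorphic functions of the scaled variables $w$ and is closed under differentiation.

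Each substitution is a ring homomorphism compatible with differentiation. Let $\hat{\mathcal L}$ be the smallest $\epsilon$-adically closed $\hat{\mathcal A}$-module containing the image of $\mathcal L$. By the Leibniz rule, it is a Lie algebra. We shall use the implication
$$
\mathcal F\subset\pi\hat{\mathcal L}\quad\Longrightarrow\quad\text{the filter is blind}. \tag{11}
$$

To prove it, evaluate at $s_0$. This maps $\pi\hat{\mathcal L}$ continuously into $\mathbb K((\epsilon))^{\dim s}$, where all subspaces are closed. The image is therefore spanned by the values of $\pi\mathcal L$. In both applications below, the values of $\mathcal F$ span a space of dimension $r$. Hence some minor of order $r$ of $\pi\mathcal L$ is nonzero after the substitution, and so also before it. Lemma 1 applies.

Now let $M$ be a complex vector space, possibly of infinite dimension, and put $\hat M=(M\otimes\mathbb K)((\epsilon))$. Let $\hat N\subset\hat M$ be a closed $\mathbb K((\epsilon))$-subspace. Let $J\subset M\otimes\mathbb K$ consist of the constant terms of those elements of $\hat N$ that have no negative powers of $\epsilon$.

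**Lemma 2.** *Suppose $J$ is stable under all $\partial_{w_i}$. Then $J=M_0\otimes\mathbb K$ for a subspace $M_0\subset M$. For a complement $M_1$ of $M_0$, the space $\hat N$ is the graph of a unique series*
$$
X=\sum_{i\ge1}\epsilon^iX_i,\qquad X_i:M_0\to M_1\otimes\mathbb K .
$$
*Suppose also that $\hat N$ is stable under $\delta+\sum_jc_jA_j$. Here $\delta$ is a $\mathbb K((\epsilon))$-combination of the $\partial_{w_i}$, the $A_j$ are linear maps of $M$, $c_j\in\mathbb K((\epsilon))$, and the sum converges. Then, in block notation,*
$$
\delta X=\sum_jc_j\,\mathrm{Ric}_{A_j}(X),\qquad
\mathrm{Ric}_A(X)=XA_{00}+XA_{01}X-A_{10}-A_{11}X. \tag{12}
$$

*Proof.* Fix a basis of $M$. The space $J$ is spanned by its nonzero vectors of minimal support. Normalize one coordinate of such a vector to $1$. Its derivatives lie in $J$ and have smaller support, so they vanish. Thus the vector lies in $M$.

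For $b\in M_0$, take an element $b+O(\epsilon)$ of $\hat N$. Remove the $M_0$-components of the coefficients of $\epsilon,\epsilon^2,\dots$ in turn, by subtracting elements of $\hat N$. Since $\hat N$ is closed, this produces an element $b+Xb$ of $\hat N$.

No nonzero element of $\hat N$ has all its coefficients in $M_1\otimes\mathbb K$, because its leading coefficient lies in $J$. So $\hat N$ is the graph of $X$. Equation (12) says that the image of $b+Xb$ lies on this graph. ∎

### 4.3. Second-order plants

Consider (3) and write $v=\dot y$. Fix $y_0$ with $\dim\mathcal F(s_0)=r$. Let $\mathcal A$ and $M$ be the germs at $s_0$ of analytic functions and analytic vector fields in $s$.

Put $\theta_*\equiv1$ in Cases I and II. In Case III, let $\theta_*$ be an output of the generator with $\theta_*(0)=1$. We use three specializations, in which $\rho$ is now a scalar:

- (a) $\theta=\theta_*$ and $f=0$, available in all cases;
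- (b) $\theta=\theta_*$ and $f=\rho$, available in Cases II and III (in Case III take $\omega_1=0$);
- (c) $\theta=\rho\theta_*$ and $f=0$, available in Case III.

Call a function $\psi(v,\rho)$ *admissible* if some combination of elements of $\mathcal L$, with coefficients in $\mathcal A[v,\rho]$, has the form
$$
K_\psi=\psi\,\partial_v+A+vB,\qquad A,B\in M .
$$
Admissible functions form a vector space. It contains $1$ and $v$, because of $Y$ and $vY$. Since $G'$ has only $z$-components, induction gives
$$
\mathrm{ad}_Y^jD_0=(\partial_v^jF)\,\partial_v+A_j+vB_j,\qquad A_j,B_j\in M .
$$
Subtract a multiple of $Y$ and divide by $\theta_*$. This shows that the following are admissible:

- under (a), all $\phi^{(j)}$;
- under (b), all $\phi^{(j)}$ with $j\ge1$, and also $\phi+\rho$ in Case II;
- under (c), all $\rho\phi^{(j)}$.

**Step 1: $\phi$ is not an exponential polynomial.** Use (a). Take an interval of $v$ on which $\mathcal L(s_0,v)$ has constant dimension and its annihilator has an analytic basis. Let $\varpi(v)$ be a covector of this basis. Suppose that
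$$
b(v)=\varpi(v)\big[\mathrm{ad}_{L_1}\cdots\mathrm{ad}_{L_k}\partial_v\big](s_0,v)\not\equiv0
$$
for some $L_i\in\mathcal L$, with $k\ge0$ minimal.

Apply the same functional to $K_\psi$ with $\psi=\phi^{(j)}$. The result is zero. By the Leibniz rule and the minimality of $k$,
$$
\phi^{(j)}(v)\,b(v)=-\varpi(v)\big[\mathrm{ad}_{L_1}\cdots\mathrm{ad}_{L_k}(A+vB)\big](s_0,v).
$$
The right side depends linearly on the $k$-jets of $A$ and $B$ at $s_0$. It therefore lies in a finite-dimensional space of functions that does not depend on $j$. So $\phi$ solves a linear differential equation with constant coefficients, a contradiction.

Hence all these brackets lie in $\mathcal L(s_0,v)$. They give the Taylor coefficients of the pullback of $\partial_v$ along compositions of flows from $\mathcal L$. Thus $\partial_v$ is tangent to the leaf of $\mathcal L$ near $(s_0,v)$. So are $V=[\partial_v,D_0]-(\partial_vF)\partial_v$ and all $G_u$. This gives $\mathcal F(s_0)\subset\mathcal L(s_0,v)$, and the filter is blind by Lemma 1.

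**Step 2: the Riccati equation.** From now on, $\phi$ is an exponential polynomial. We substitute
$$
v=\epsilon^{-e}w,\qquad \partial_v=\epsilon^e\partial_w,\qquad e\in\{0,1\},
$$
and replace $\rho$ by a negative power of $\epsilon$. When exponentials occur, we take $e=0$ and substitute $e^{\mu v}\mapsto\epsilon^{-\ell(\mu)}e^{\mu w}$. Here $\ell$ is an integer-valued homomorphism of the additive group generated by the exponents. The field $\mathbb K$ is generated by $w$ and these exponentials.

Put $\hat N=\hat{\mathcal L}\cap\hat M$. For admissible $\psi$, this space is stable under
$$
\epsilon^e\,\mathrm{ad}_{K_\psi}=\epsilon^{2e}\psi\,\partial_w+\epsilon^e\,\mathrm{ad}_A+w\,\mathrm{ad}_B .
$$
Call $\psi$ *dominant* if $\epsilon^{2e}\psi$ has a pole in $\epsilon$, and let $\psi^\circ\in\mathbb K$ be its leading coefficient. If a dominant function exists, comparison of leading terms shows that $J$ is stable under $\partial_w$. Lemma 2 then gives, for every admissible $\psi$,
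$$
\epsilon^{2e}\psi\,\partial_wX=\epsilon^e\,\mathrm{Ric}_{\mathrm{ad}A}(X)+w\,\mathrm{Ric}_{\mathrm{ad}B}(X). \tag{13}
$$

We claim that *the filter is blind if $\partial^*X=0$ for some derivation $\partial^*$ of $\mathbb K$ with $\partial^*w=1$.* Indeed, $\hat N$ is then stable under $\partial^*$. Apply $\epsilon^e\partial^*$ to
$$
D_0-FY=G_0+vV-FG'\in\hat N .
$$
We obtain $V-\chi G'\in\hat N$ for some $\chi\in\hat{\mathcal A}$. Adding $\chi Y$ gives $V+\chi\partial_v\in\hat{\mathcal L}$. Subtracting $v$ times this field from $D_u$ gives a field $G_u+\chi_u\partial_v\in\hat{\mathcal L}$. The brackets of these fields project onto the brackets of $V$ and $G_u$, so (11) applies.

In particular, the filter is blind if $X$ does not depend on $w$. Otherwise, let $X_m$ be the first coefficient that depends on $w$, and let $\gamma(w)$ be a nonconstant entry of it. The coefficients of $\mathrm{Ric}(X)$ of order below $m$ are constant. Hence (13) implies
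$$
\psi^\circ\gamma'\in\mathbb C+\mathbb Cw\qquad\text{for every dominant }\psi. \tag{14}
$$
It suffices to show that (14) forces $\gamma'=0$.

**Step 3: $\phi$ is a polynomial of degree $d$.** Here $\gamma$ is rational.

- *Let $d\ge5$.* Use (a) with $e=1$. Both $v^3$ and $v^5$ are dominant. The functions $w^3\gamma'$ and $w^5\gamma'$ can both be affine only if $\gamma'=0$.
- *Let $d\ge3$ in Case II.* Use (b) with $e=1$ and $\rho=\epsilon^{-d}$. Then $\phi+\rho$ is dominant, and
$$
\gamma'=\frac{c_0+c_1w}{\phi_dw^d+1},
$$
where $\phi_d$ is the leading coefficient of $\phi$. Unless it vanishes, this function has a simple pole. The derivative of a rational function has none.
- *Let $d\ge2$ in Case III.* Use (c) with $e=0$ and $\rho=\epsilon^{-1}$. Both $\rho$ and $\rho v^2$ are dominant. So $\gamma'$ and $w^2\gamma'$ are affine, and $\gamma'=0$.

**Step 4: $\phi=\sum_\mu P_\mu(v)e^{\mu v}$ has a nonzero exponent.** Use (a). The functions $v^je^{\mu v}$ with $j\le\deg P_\mu$ are admissible.

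Suppose two distinct nonzero exponents $\mu_1,\mu_2$ are not negative rational multiples of each other. Choose $\ell$ positive on both. Then $e^{\mu_1w}\gamma'$ and $e^{\mu_2w}\gamma'$ are affine, so $\gamma'=0$.

Otherwise the set of nonzero exponents is either $\{\lambda\}$, in which case we put $k=1$, or $\{k\lambda,-l\lambda\}$ with coprime $k\ge l\ge1$. Take $\ell(\lambda)=1$ and put $E=e^{\lambda w}$, so that $\mathbb K=\mathbb C(w,E)$. The function $e^{k\lambda v}$ is dominant.

The automorphisms $(\epsilon,E)\mapsto(c\epsilon,cE)$, $c\ne0$, fix the image of $\mathcal L$. Hence they preserve $\hat N$ and fix $X$. The complex span $T_i$ of the entries of $X_i$ therefore lies in $\mathbb C(w)E^{-i}$. On this space $\partial_w$ is injective.

Put $T_0=\mathbb C$ and $S_i=\sum_{j=0}^iT_jT_{i-j}$, with $S_i=0$ for $i<0$. If $v^je^{\nu\lambda v}$ is admissible, then (13) gives
$$
w^jE^{\nu}\,\partial_wT_i\subset S_{i-\nu}+wS_{i-\nu},\qquad i\ge1. \tag{15}
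$$
Take $(j,\nu)=(0,k)$. Induction on $i$ shows that $T_i=0$ unless $k$ divides $i$, and that $X=0$ if $T_k=0$. The case $i=k$ gives $T_k\subset(\mathbb C+\mathbb Cw)E^{-k}$. Three possibilities are now excluded.

- *Let $k>1$.* Then $k$ does not divide $k+l$, so $S_{k+l}=0$. Using $(j,\nu)=(0,-l)$ in (15) gives $T_k=0$, and hence $X=0$.
- *Let $k=1$ and $\deg P_0\ge2$.* Then $w^2\partial_wT_1\subset T_1+wT_1$. The left side raises the largest degree in $w$ by two, and the right side by at most one. So $T_1=0$ and $X=0$.
- *Let $k=1$ and $\deg P_\lambda\ge1$,* after replacing $\lambda$ by $-\lambda$ if needed. Suppose $S_{i-1}\subset\mathbb CE^{1-i}$. Using $(j,\nu)=(0,1)$ and $(1,1)$ in (15), both $E^i\partial_wT_i$ and $wE^i\partial_wT_i$ consist of affine functions. So $T_i\subset\mathbb CE^{-i}$, and by induction this holds for all $i$. The derivation with $\partial^*w=1$ and $\partial^*E=0$ then annihilates $X$.

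In each of these situations the filter is blind by Step 2. The only functions left are
$$
\phi(v)=c_0+c_1v+c_+e^{\lambda v}+c_-e^{-\lambda v}. \tag{16}
$$
They satisfy $\phi''''=\lambda^2\phi''$, and $\lambda^2$ is real because $\phi$ is real.

**Step 5: $\phi$ is (16), in Case II or III.** We may assume $c_+\ne0$. Use (b). The function $e^{\lambda v}$ is admissible. So is $\phi$, being a combination of $1$, $v$ and $\phi''$. Subtracting $\theta_*K_\phi$ and a multiple of $Y$ from $D_0$ shows that $\rho$ is admissible.

Take $\ell(\lambda)=1$ and $\rho=\epsilon^{-1}$. Then $\gamma'$ and $e^{\lambda w}\gamma'$ are both affine, so $\gamma'=0$.

We can now state the main result.

**Theorem 1.** *The plant (3) has an exact analytic filter*

1. *in Case I, if and only if $\phi$ is a polynomial of degree at most four or $\phi''''=\kappa\phi''$ for a real constant $\kappa$;*
2. *in Case II, if and only if $\phi$ is a polynomial of degree at most two;*
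3. *in Case III, if and only if $\phi$ is affine.*

*When the condition fails, every analytic filter is blind.*

Sufficiency is given by Propositions 1 and 2. Steps 1, 3 and 4 give blindness, in all three cases, for every $\phi$ outside the first list. Steps 3 and 5 treat the remaining functions in Cases II and III.

**Remark 2.** Relation (14) explains the number four. For a polynomial $\phi$ in Case I, the dominant monomials are $v^3,\dots,v^d$. If $\gamma'\ne0$, they can span at most two dimensions.

### 4.4. Plants of arbitrary order

Consider (4). Give $y^{(j)}$ the weight $j$, and let
$$
\mathsf E=\sum_j(-p)^j\frac{\partial}{\partial y^{(j)}}
$$
be the Euler operator, with $p$ acting as the total derivative. It annihilates total derivatives.

Suppose a linear combination $\varphi_*$ of the components of $\varphi$ has a Taylor expansion at $x=0$ that starts with a homogeneous polynomial $\varphi_d$ of degree $d\ge2$. Let $\varphi^\circ$ be the part of $\varphi_d$ of largest weight. Assume that
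$$
\varphi^\circ\text{ has positive weight},\qquad \mathsf E(y^k\varphi^\circ)\ne0\quad\text{for all }k\ge0. \tag{17}
$$

For $w=(w_1,\dots,w_n)$, write $\partial_i=\partial_{w_i}$ and put
$$
F^\circ=a^Tw+\varphi_d(w),\qquad \delta=\sum_{i<n}w_{i+1}\partial_i+F^\circ\partial_n .
$$
With the convention $\partial_0=0$,
$$
[\partial_i,\delta]=\partial_{i-1}+(\partial_iF^\circ)\partial_n. \tag{18}
$$

**Lemma 3.** *Assume (17). Let $\Lambda$ be a linear map of a vector space, and let $\lambda_0,\dots,\lambda_n$ be polynomials in $w$ with values in that space. Suppose that $\lambda_0$ and $\lambda_n$ depend only on $w_1$, and that for $1\le i\le n$*
$$
\lambda_{i-1}=(\Lambda-\delta)\lambda_i-(\partial_iF^\circ)\lambda_n,\qquad \partial_n\lambda_i=\partial_i\lambda_n. \tag{19}
$$
*Then all $\lambda_i$ vanish.*

*Proof.* Identify $w_i$ with $y^{(i-1)}$. Put $b=\lambda_n$ and $Q=y^{(n)}-F^\circ$. On functions of $w$ we have $p=\delta+Q\partial_n$. So (19) becomes
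$$
\lambda_{i-1}=(\Lambda-p)\lambda_i+\frac{\partial(bQ)}{\partial y^{(i-1)}} .
$$
Since $\lambda_n=\partial(bQ)/\partial y^{(n)}$, it follows that
$$
\lambda_0=\sum_{j=0}^n(\Lambda-p)^j\frac{\partial(bQ)}{\partial y^{(j)}} .
$$

Suppose $b\neq0$, with leading term $b_ky^k$. The terms of degree $k+d-1$ on the right come only from $-b_ky^k\varphi_d$. Among them, the part of largest weight is $-b_k\mathsf E(y^k\varphi^\circ)$. By (17) it is nonzero and has positive weight. But $\lambda_0$ has weight zero. Hence $b=0$, and (19) gives the rest. ∎

Specialize to $f=0$ and $\theta^T\varphi=\rho\varphi_*$. Substitute $x=\epsilon w$ and $\rho=\epsilon^{1-d}$, and expand in Taylor series. Now $\mathbb K=\mathbb C(w)$, and $\mathcal A$ is the ring of germs in $(t,z)$ at $(0,z_0(0))$. The initial point is $s_0=(0,\epsilon w_1,z_0(\epsilon w_1))$. By analyticity in $y_0$, the values of $\mathcal F$ there have rank $r$.

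Let $M$ consist of the fields $\sum c_i\partial_{z_i}$ with $c_i\in\mathcal A$, and put $\hat N=\hat{\mathcal L}\cap\hat M$. The scaled plant is $\dot w_n=\tilde F=F^\circ+O(\epsilon)$ when $u=0$. With $Y_n=\epsilon Y$, the space $\hat N$ is stable under
$$
\begin{aligned}
\mathrm{ad}_{D_0}&=\delta+(\tilde F-F^\circ)\partial_n+\sum_{k\ge0}(\epsilon w_1)^kA_k,\\
\mathrm{ad}_{Y_n}&=\partial_n+\epsilon\sum_{k\ge0}(\epsilon w_1)^kB_k,
\end{aligned} \tag{20}
$$
where $A_k,B_k$ are linear maps of $M$. So $J$ is stable under $\partial_n$ and $\delta+A_0$. By (18), it is stable under all $\partial_i$, and Lemma 2 applies.

*The series $X$ does not depend on $w$.* Otherwise, let $X_m$ be the first coefficient that does. The terms of order $m$ in (12), for the two operators (20), read
$$
\delta X_m=\Lambda X_m+h(w_1),\qquad \partial_nX_m=b(w_1).
$$
Here $\Lambda X=X(A_0)_{00}-(A_0)_{11}X$, and $h,b$ are polynomials with constant matrix coefficients.

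By (18), the functions $\lambda_i=\partial_iX_m$ and $\lambda_0=-h'$ satisfy (19). That recursion, started from $\lambda_n=b$, also shows that they are polynomials. Lemma 3 gives $\partial_iX_m=0$ for all $i$, a contradiction.

*All $\partial_i$ belong to $\hat{\mathcal L}$.* The map $\Pi=(-X,\,I)$ on $\hat M$ has kernel $\hat N$ and commutes with all $\partial_i$. By (20),
$$
\Pi\,\mathrm{ad}_{D_0}=\big(\delta+(A_0)_{11}+O(\epsilon)\big)\Pi,\qquad
\Pi\,\mathrm{ad}_{Y_n}=\big(\partial_n+O(\epsilon)\big)\Pi .
$$
Define $Y_{i-1}=[Y_i,D_0]-(\partial_i\tilde F)Y_n$ for $i=n,\dots,1$. Then $Y_i=\partial_i+Z_i$ with $Z_i\in\hat M$, where $Z_n=\epsilon G'$ and
$$
Z_{i-1}=-\mathrm{ad}_{D_0}Z_i-(\partial_i\tilde F)Z_n+\partial_iG_0 . \tag{21}
$$
Note that $\partial_iG_0=0$ for $i\ge2$, and that $Z_0=Y_0\in\hat N$. Also,
$$
[Y_n,Y_i]=\mathrm{ad}_{Y_n}Z_i-\partial_iZ_n\in\hat N,\qquad 1\le i\le n. \tag{22}
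$$

Suppose $\Pi Z_n\ne0$, with leading order $m$. By (21), $\Pi Z_i=O(\epsilon^m)$ for $i\ge1$. Let $\lambda_i$ be the coefficient of $\epsilon^m$ in $\Pi Z_i$ for $i\ge1$, and let $\lambda_0$ be that of $-\Pi\,\partial_1G_0$. Both $\lambda_0$ and $\lambda_n$ are polynomials in $w_1$ alone. Applying $\Pi$ to (21) and (22) gives (19) with $\Lambda=-(A_0)_{11}$. Lemma 3 yields $\lambda_n=0$, a contradiction.

Thus $Z_n\in\hat N$. By (21), all $Z_i$ lie in $\hat N$, so all $\partial_i$ lie in $\hat{\mathcal L}$. Consequently $\hat{\mathcal L}$ contains $V$ and all $G_u$, and (11) applies. This proves the following.

**Theorem 2.** *If some linear combination of the components of $\varphi$ vanishes at the origin to order $d\ge2$ and satisfies (17), then every analytic filter for (4) is blind.*

Condition (17) holds for $y^j\dot y^2$ with $j\ge0$ and for $y^j\ddot y$ with $j\ge1$, because
$$
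\mathsf E(y^k\dot y^2)=-2y^k\ddot y-ky^{k-1}\dot y^2,\qquad
\mathsf E(y^k\ddot y)=2ky^{k-1}\ddot y+k(k-1)y^{k-2}\dot y^2 .
$$

Call a set of monomials in $x$ *closed under lowering* if it is preserved when any factor $y^{(j)}$, $j\ge1$, is replaced by $y^{(j-1)}$. Every monomial other than $y^{(j)}$, $y^k$ and $y^k\dot y$ can be lowered to one of the two types above.

For $n\ge3$, the regressor $\alpha(y)x$ contains $\alpha(y)\ddot y$. A zero of $\alpha$ can be moved to the origin by shifting $y$ and $u$, after which this component starts with a multiple of $y^j\ddot y$, $j\ge1$. Combining Theorem 2 with Proposition 2 gives two classifications.

**Theorem 3.** *Consider the plant (4).*

1. *Let the components of $\varphi$ form a set of monomials closed under lowering. An exact analytic filter exists if and only if each of them has the form $y^{(j)}$, $y^k$ or $y^k\dot y$.*
2. *Let $\varphi=\alpha(y)x$, where $\alpha\not\equiv0$ is analytic and has a real zero. An exact analytic filter exists if and only if $n=2$.*

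*When the condition fails, every analytic filter is blind.*

## 5. Examples

**Second-order plants.** The Rayleigh oscillator, with $\phi(v)=v-v^3$, has the exact observer (7)–(9). So do the plants with $\phi=-v^4$ and $\phi=-\sinh v$. All three lose exact analytic filters once an unknown constant force is added. The quadratic law $\phi=-v^2$ tolerates that force, but not an unknown coefficient as well. For $\phi=-v^5$ and $\phi=-\tanh v$, every analytic filter is blind even when the model is known.

**A plant from the class of [1].** Consider
$$
y^{(3)}=y\,(\theta_1y+\theta_2\dot y+\theta_3\ddot y)+f(t)+u .
$$
It satisfies Assumptions 1–5 of [1] with $\alpha(y)=y$. Remark 3 of [1] proposes to treat such a weight by the swapping lemma, with $u\equiv0$ taken for convenience. Integration by parts gives $y\ddot y=p[y\dot y]-\dot y^2$, which leaves $\dot y^2$. By Theorem 3, when the input is arbitrary, no other analytic filtering scheme recovers $\theta$ exactly either.

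**The factor $y^k$ in (17) is needed.** For $\varphi=2\dot y^2+y\ddot y$ we have $\mathsf E(\varphi)\neq0$, but $y\varphi=p^2[y^3]/3$. Applying $p-\frac23\theta y$ to $y^{(3)}=\theta\varphi+u$ gives
$$
p^4[y]-\tfrac56\theta\,p^3[y^2]+\tfrac29\theta^2p^2[y^3]=p[u]-\tfrac23\theta\,yu .
$$
Four integrations produce a linear regression, and the argument of Section 3.2 yields an exact filter.

**Regularity of the filter is needed.** Let $F(t,y,v)$ be known and globally Lipschitz in $v$. Then $z=t^2\dot y-2ty$ is the unique solution of
$$
\dot z=t^2\Big[F\Big(t,y,\frac{z+2ty}{t^2}\Big)+u\Big]-2y,\qquad z(0)=0 .
$$
This modulating function transformation, in the spirit of [17], gives $\dot y$ exactly for $t>0$. For $\phi=-\tanh v$ its right side is singular at $t=0$, and Theorem 1 shows that no analytic replacement exists.

## 6. Conclusion

We determined which second-order plants (3) admit exact estimation by an analytic filter for all inputs, at three levels of uncertainty. We also classified two families of regressors in arbitrary order. In every solvable case, a linear regression is enough. In every other case, no increase in the dimension of the filter recovers the state or a parameter exactly.

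The results concern noise-free data on finite intervals and do not restrict asymptotic observers. Three questions remain open: the case of a known quadratic $\phi$ with unknown frequencies, the regressor $\alpha(y)x$ of order $n\ge3$ with nonconstant, nowhere vanishing $\alpha$, and the extension of the negative results to $C^\infty$ filters.
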